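\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Matched Metrics for Continuous Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A metric is matched to a channel if nearest neighbor decoding agrees
with maximum likelihood decoding for every code. The standard
continuous example is the Euclidean metric on the Gaussian channel. We
ask which other continuous channels have a matched metric, assuming no
regularity of the metric. For natural exponential families whose input
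and output alphabet is an open convex subset of $\R^n$, $n\geq2$, there
are exactly two other kinds, both given by the first passage of a
Brownian motion. We also characterize the matched channels among those
with unimodal additive noise on $\R^n$, and among unimodal channels on
an interval. On the line, every unimodal additive noise has a matched
metric, however skewed it is.
\end{abstract}

\section{Introduction}

On the additive white Gaussian noise (AWGN) channel, a most likely
codeword is the same thing as a codeword closest to the received word
in the Euclidean metric. This is why the design of signal
constellations is a branch of Euclidean geometry. In the terminology of
Massey \cite{Massey}, the channel and the metric are \emph{matched}.

Early work on matched pairs concerned metrics that are sums over
coordinates \cite{ChiangWolf,Seguin}. Firer and Walker \cite{FW} dropped
this restriction. They showed that cyclic configurations called
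decision chains obstruct the existence of a matched metric, and that
the $Z$-channel has one in spite of its asymmetry. For finite alphabets,
there are now an algorithm \cite{DF} and a graph-theoretic criterion
\cite{Qureshi} that decide whether a matched metric exists, and binary
asymmetric channels are known to have one \cite{Poplawski,Qureshi}. The
AWGN channel is the only continuous example in \cite{FW}, and these
later results do not treat continuous alphabets.

In this work we ask how exceptional that example is: \emph{which
continuous channels have a matched metric?} The AWGN channel is both an
exponential family and an additive noise channel, and we answer the
question in each class. In dimension at least two, the answer for
natural exponential families is a list of three. Besides the AWGN
channel, there are two channels in which the sender chooses the drift of
a Brownian particle and the receiver watches it hit a wall. If the
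receiver sees when and where it hits, the matched metric is the
Euclidean distance between drifts. If the speed is fixed and the
receiver sees only where it hits, the matched metric is the angle
between drifts. Every other channel in the class has a decision chain of
length three in every open set.

The closest earlier results we know of come from geometry. Decoding in
an exponential family minimizes a Bregman divergence, and such a
divergence is symmetric only when its generator is quadratic
\cite[Lemma 2]{NBN}. Multiples of Bregman divergences by a function of
one argument are studied in \cite{NNA}. A matched metric asks for much
less than symmetry, since the divergence may be rescaled by an arbitrary
increasing function, chosen separately for each received word.
Busemann \cite{Busemann} proved that, in dimension at least two, his
geodesic $G$-spaces have flat bisectors only if they have constant
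curvature. Our list is in the same spirit, but we do not assume that the
metric has geodesics or is even continuous.

The paper has four further sections. Section~\ref{defs} gives the
definitions and a local test for decision chains.
Section~\ref{exp} classifies the matched exponential channels in
dimension $n\geq2$. Section~\ref{add} shows that a unimodal additive
noise on $\R^n$, $n\geq2$, is matched exactly when, on each interval of
asymmetric levels, its asymmetry becomes linear after a monotone
rescaling. Section~\ref{line} shows that a unimodal channel on an
interval is matched exactly when segments can be divided into equal
parts, in a sense defined by the channel, in only one way.

\section{Matched metrics and decision triangles}\label{defs}

Let $\cX$ be a nonempty open convex subset of $\R^n$. A \emph{channel}
on $\cX$ is a family of positive probability densities $p(x|y)$ with
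respect to a measure $\mu$ on $\cX$. Here $y\in\cX$ is sent and
$x\in\cX$ is received. Maximum likelihood decoding selects the codewords
$y$ that minimize
\[
\rho(x,y)=\log p(x|x)-\log p(x|y).
\]
We always assume that $\rho$ is continuous and that the channel is
\emph{reasonable} in the sense of \cite{FW}, that is, $\rho(x,y)>0$ for
$x\neq y$. The latter is necessary for a matched metric to exist.

\begin{definition}
A metric $d$ on $\cX$ is \emph{matched} to the channel if
\begin{equation}\label{matched}
\rho(x,y)<\rho(x,z)\quad\Longleftrightarrow\quad d(x,y)<d(x,z)
\qquad\text{for all }x,y,z\in\cX.
\end{equation}
We call the channel \emph{matched} if it has such a metric.
\end{definition}

Equivalently, the two decoders return the same set of codewords for
every finite code and every received word. We take two observations
from \cite{FW}.

First, the triangle inequality costs nothing. Suppose that $e$ is a
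\emph{semimetric} (symmetric, zero on the diagonal and positive
elsewhere) satisfying \eqref{matched}. Set $d=1+e/(1+e)$ off the
diagonal and $d=0$ on it. Then $d$ is a matched metric, because its
nonzero values lie between $1$ and $2$.

Second, a \emph{decision chain} is a sequence $x_0,\dots,x_{r-1}$ with
$r\geq3$ and
\[
\rho(x_i,x_{i+1})<\rho(x_i,x_{i-1})\qquad\text{for all $i$ modulo $r$}.
\]
A matched channel has none, since the distances $d(x_i,x_{i+1})$ would
strictly decrease around a cycle. We call a chain of length three a
\emph{decision triangle}. For smooth channels, small triangles can be
detected from a Taylor expansion.

\begin{proposition}\label{triangle}
Let $n\geq2$. Suppose that $\rho$ is $C^\infty$ near $(o,o)$ and that
\[
\rho(m-h/2,\,m+h/2)=G_m(h)+S_m(h)+O(|h|^4)
\]
for $m$ near $o$, where $G_m$ is a positive definite quadratic form and
$S_m$ is a cubic form. If some neighborhood of $o$ contains no decision
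triangle, then $S_o$ is the product of $G_o$ and a linear form.
\end{proposition}

\begin{proof}
Choose coordinates with $G_o(h)=|h|^2$. For a triple
$z=(z_0,z_1,z_2)$ of distinct points, put $h_i=z_{i+1}-z_i$ and
$x_i=o+\epsilon z_i$, with indices modulo $3$, and set
\[
F_i(\epsilon,z)=\log\frac{\rho(x_i,x_{i+1})}{\rho(x_i,x_{i-1})}.
\]
These functions extend smoothly to $\epsilon=0$, where
$F_i=\log|h_i|^2-\log|h_{i-1}|^2$. Locally uniformly in $z$, we have
\begin{equation}\label{sumF}
\sum_iF_i=\sum_i\log\frac{\rho(x_i,x_{i+1})}{\rho(x_{i+1},x_i)}
=2\epsilon\sum_i\frac{S_o(h_i)}{|h_i|^2}+O(\epsilon^2).
\end{equation}

Let $z^*$ be an equilateral triangle with unit sides $h_i^*$. Its three
side lengths can be varied independently. Hence, at $\epsilon=0$, the
map $z\mapsto(F_0-F_1,F_1-F_2)$ is a submersion at $z^*$, and it
vanishes there. The implicit function theorem gives triples
$z(\epsilon)\to z^*$ at which $F_0=F_1=F_2$. If
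$\sum_iS_o(h_i^*)\neq0$, then \eqref{sumF} shows that this common value
is nonzero for small $\epsilon>0$. The points $x_i$ then form a decision
triangle in one of their two cyclic orders. Therefore
$\sum_iS_o(h_i^*)=0$ for every such $z^*$.

Let $S$ be the symmetric trilinear form of $S_o$. For orthonormal $u,v$,
take the sides $u$ and $-\frac12u\pm\frac{\sqrt3}{2}v$. We obtain
$\frac34S(u,u,u)-\frac94S(u,v,v)=0$. The trace
$\tau(u)=\sum_jS(u,e_j,e_j)$ is linear in $u$ and does not depend on the
orthonormal basis $(e_j)$. For a unit vector $u$, a basis with $e_1=u$
gives $\tau(u)=\frac{n+2}{3}S_o(u)$. Thus
$S_o(h)=\frac{3}{n+2}|h|^2\tau(h)$ for all $h$.
\end{proof}

\section{Exponential channels}\label{exp}

An \emph{exponential channel} is a channel of the form
\[
p(x|y)=\exp\bigl(\ip{\theta(y)}{x}-\psi(\theta(y))\bigr),\qquad
\psi(\xi)=\log\int_\cX e^{\ip{\xi}{x}}\,\mu(dx),
\]
where $\theta:\cX\to\R^n$ is continuous. We call $\psi$ the
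\emph{cumulant function} of $\mu$. On the interior of the set where it
is finite, $\psi$ is analytic, and $\nabla\psi(\xi)$ and $\psi''(\xi)$
are the mean and covariance of $e^{\ip\xi x-\psi(\xi)}\mu(dx)$. Its
restriction to any open subset of this interior determines $\mu$. See
\cite{BNbook} for these facts.

Since the channel is reasonable, $\theta$ is injective. By invariance of
domain, it is a homeomorphism onto an open set. Reasonableness also says
that $\theta(x)$ maximizes $\ip\xi x-\psi(\xi)$ on that set, so
$\nabla\psi(\theta(x))=x$. In other words, the mean of the output is the
input. In particular, $\mu$ is not concentrated on a hyperplane, and
$\psi''$ is positive definite. With $\xi=\theta(x)$ and
$\eta=\theta(y)$, we have
\begin{equation}\label{bregman}
\rho(x,y)=\psi(\eta)-\psi(\xi)-\ip{\nabla\psi(\xi)}{\eta-\xi}.
\end{equation}

We now describe three matched exponential channels, giving their
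densities with respect to Lebesgue measure. Factors that depend only on
$x$ can be absorbed into $\mu$. We write $\xi=(\xi_1,\xi')$ with
$\xi'\in\R^{n-1}$.

\begin{example}[\textbf{The Gaussian channel}]\label{exG}
Let $\cX=\R^n$ and $p(x|y)=(2\pi)^{-n/2}e^{-|x-y|^2/2}$. Then
$\psi(\xi)=|\xi|^2/2$, and $\delta(x,y)=|x-y|$ is a matched metric.
\end{example}

\begin{example}[\textbf{Time and place of arrival}]\label{exT}
Let $\cX=(0,\infty)\times\R^{n-1}$. For $x=(t,u)$ put $v(x)=(1,u)/t$.
Then $v$ is a bijection of $\cX$ onto an open half-space. To send $y$,
start a Brownian motion in $\R^n$ at the origin with drift $v(y)$. The
output $x=(t,u)$ records that its first coordinate first equals $1$ at
time $t$, at the point $(1,u)$. Multiplying the inverse Gaussian density
of $t$ by the conditional Gaussian density of $u$ gives
\[
p(x|y)=(2\pi)^{-n/2}\,t^{-(n+2)/2}
\exp\Bigl(-\frac t2\,|v(x)-v(y)|^2\Bigr).
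\]
This is an exponential channel with $\theta=(-|v|^2/2,\,v')$ and
$\psi(\xi)=-\sqrt{-2\xi_1-|\xi'|^2}$. The metric
$\delta(x,y)=|v(x)-v(y)|$ is matched to it.
\end{example}

\begin{example}[\textbf{Place of arrival}]\label{exP}
Let $\cX=\R^n$ and fix $c>0$. The map
$\omega(x)=(1,x)/\sqrt{1+|x|^2}$ is a bijection of $\cX$ onto an open
hemisphere in $\R^{n+1}$. To send $y$, run the experiment of
Example~\ref{exT} in $\R^{n+1}$ with drift $c\,\omega(y)$, and report
only the point $(1,x)$ of arrival. The speed $c$ does not depend on $y$,
so integrating out $t$ gives
\[
p(x|y)=h_c(x)\exp\Bigl(c\sqrt{1+|x|^2}\,\ip{\omega(x)}{\omega(y)}\Bigr)
\]
for a positive function $h_c$. This is an exponential channel with
$\theta(y)=cy/\sqrt{1+|y|^2}$ and $\psi(\xi)=-\sqrt{c^2-|\xi|^2}$. The
angle $\delta(x,y)$ between $\omega(x)$ and $\omega(y)$ is a matched
metric.
\end{example}

These distributions are classical. The last one is the normal inverse
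Gaussian law; see \cite{BNB,NIG}. First-arrival densities also serve as
channel models in molecular communication \cite{LWH}, where the input is
usually the time or place of release rather than the drift.

Call two channels \emph{affinely equivalent} if one invertible affine
map, applied to both inputs and outputs, carries the first to the
second. Our first classification is the following.

\begin{theorem}\label{main}
For an exponential channel $W$ on an open convex set
$\cX\subseteq\R^n$ with $n\geq2$, the following are equivalent:
\begin{enumerate}
\item[(a)] $W$ has a matched metric;
\item[(b)] some nonempty open subset of $\cX$ contains no decision
triangle;
\item[(c)] $W$ is affinely equivalent to a channel of
Example~\ref{exG}, \ref{exT} or \ref{exP}.
\end{enumerate}
For these three channels, every matched metric is a strictly increasing
function of the metric $\delta$ given in the example.
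\end{theorem}

The proof uses two lemmas. The first is a form of the classical
Maschke--Pick--Berwald characterization of quadrics (see \cite{NP,NS}),
and we include a short proof. Subscripts on $\psi$, $w$ and $a$ denote
partial derivatives.

\begin{lemma}\label{quadric}
Let $\psi$ be a smooth function with positive definite Hessian on a ball
in $\R^n$, $n\geq2$. Suppose that at each point there are numbers
$\lambda_1,\dots,\lambda_n$ with
\begin{equation}\label{pde}
\psi_{ijk}=\psi_{ij}\lambda_k+\psi_{jk}\lambda_i+\psi_{ki}\lambda_j
\qquad\text{for all }i,j,k.
\end{equation}
Then there are a constant $a$, an affine function $b$ and a polynomial
$q$ of degree at most two such that $a\psi+b>0$ and
$\frac a2\psi^2+b\psi=q$.
\end{lemma}

\begin{proof}
Let $(\psi^{ij})$ be the inverse of the Hessian, and let
$w=(\det\psi'')^{-1/(n+2)}$. Contracting \eqref{pde} with $\psi^{ij}$
gives $\lambda_k=-w_k/w$. Therefore
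\begin{equation}\label{pde2}
w\psi_{ijk}+w_i\psi_{jk}+w_j\psi_{ik}+w_k\psi_{ij}=0.
\end{equation}
Differentiate in the variable $l$, and subtract the same identity with
$k$ and $l$ exchanged. This leaves
\[
w_{il}\psi_{jk}+w_{jl}\psi_{ik}=w_{ik}\psi_{jl}+w_{jk}\psi_{il}.
\]
Contracting with $\psi^{jk}$ gives $w_{il}=a\psi_{il}$ for a smooth
function $a$. Since $w_{ilk}=w_{ikl}$, we get
$a_k\psi_{il}=a_l\psi_{ik}$, and contracting with $\psi^{il}$ gives
$(n-1)a_k=0$. Thus $a$ is constant and $w=a\psi+b$ with $b$ affine. The
left side of \eqref{pde2} is now the third derivative of
$\frac a2\psi^2+b\psi$, which is therefore a polynomial of degree at
most two.
\end{proof}

Not every convex function whose graph lies in a quadric comes from a
channel. For instance, if $\psi(\xi)=\sqrt{1+|\xi|^2}$, then
\eqref{bregman} multiplied by $\psi(\xi)$ equals $\cosh D-1$, where $D$
is the hyperbolic distance between the points $(\psi(\xi),\xi)$ and
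$(\psi(\eta),\eta)$ of the hyperboloid. The second lemma excludes this
function and two others.

\begin{lemma}\label{hyperbolic}
Let $n\geq2$. None of the following functions agrees with the cumulant
function of a positive measure on a nonempty open subset of its domain:
\begin{enumerate}
\item[(i)] $\chi(\xi)=\sqrt{c+|\xi|^2}$ on $\R^n$, with $c>0$;
\item[(ii)] $\chi(\xi)=(c+|\xi'|^2)/(2\xi_1)$ on $\{\xi_1>0\}$, with
$c\in\R$;
\item[(iii)] $\chi(\xi)=-\sqrt{\xi_1^2-|\xi'|^2-c}$ on
$\{\xi_1>\sqrt{c+|\xi'|^2}\}$, with $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\chi$ agrees with the cumulant function $\psi$ of $\mu$ on
an open set. By Landau's theorem, the Laplace transform of a positive
measure on $\R$ cannot be continued analytically across a finite
endpoint of its interval of convergence \cite[Chapter II, \S5]{Widder}.
Apply this on each line through a point of the open set. Since $\chi$ is
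analytic and its domain is convex, we get $\psi=\chi$ on the whole
domain.

If $t\zeta$ lies in the domain for all large $t$, then
\[
\ip\zeta x\leq\lim_{t\to\infty}\chi(t\zeta)/t
\qquad\text{for $\mu$-almost every $x$},
\]
because $\psi(t\zeta)\geq ts+\log\mu\{x:\ip\zeta x>s\}$ for every $s$.
We use countable dense sets of directions $\zeta$: unit vectors in (i),
vectors $(1,v)$ in (ii), and vectors $(1,v)$ with $|v|<1$ in (iii). The
limits are $1$, $|v|^2/2$ and $-\sqrt{1-|v|^2}$. Optimizing over
$\zeta$, we find that almost everywhere, respectively,
\[
|x|\leq1,\qquad x_1\leq-|x'|^2/2,\qquad x_1\leq-\sqrt{1+|x'|^2}.
\]

Let $\mathbb E$ denote expectation under
$e^{\ip\xi x-\psi(\xi)}\mu(dx)$ at $\xi=(t,0)$. The first and second
derivatives of $\chi$ give the first two moments, and in the three cases
we obtain
\begin{align*}
\mathbb E\bigl[|x|^2-1\bigr]
&=\frac{n-1}{r}-\frac{c}{r^2}+\frac{c}{r^3}, & r&=\sqrt{t^2+c},\\
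\mathbb E\bigl[2x_1+|x'|^2\bigr]
&=\frac{n-1}{t}-\frac{c}{t^2},\\
\mathbb E\bigl[1+|x'|^2-x_1^2\bigr]
&=\frac{n-1}{r}-\frac{c}{r^2}-\frac{c}{r^3}, & r&=\sqrt{t^2-c}.
\end{align*}
Each integrand is nonpositive almost everywhere. Since $n\geq2$, each
right side is positive for large $t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The examples show that (c) implies (a), and (a) implies (b) because
matched channels have no decision chains. Assume (b).

\textbf{Reduction to a quadric:} Use $\xi=\theta(x)$ as the coordinate,
and choose a ball $B$ in this coordinate that contains no decision
triangle. For $\xi=m-h/2$ and $\eta=m+h/2$, the right side of
\eqref{bregman} is
\[
\tfrac12\psi''(m)[h,h]-\tfrac1{12}\psi'''(m)[h,h,h]+O(|h|^4).
\]
Proposition~\ref{triangle} and polarization give \eqref{pde} at every
point of $B$. Let $a$, $b$ and $q$ be as in Lemma~\ref{quadric}.

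\textbf{Determining $\psi$:} We may replace $\psi(\xi)$ by
$\psi(A\xi+\xi_0)+\ip\beta\xi+\gamma$, with $A$ invertible. Indeed, this
is the cumulant function of the image of $e^{\ip{\xi_0}x+\gamma}\mu(dx)$
under $x\mapsto A^Tx+\beta$, so it describes an affinely equivalent
channel. We make such changes freely in the three cases below.

\textit{Case 1.} Suppose that $a=0$ and $b$ is constant. Then $\psi$ is
quadratic on $B$, and we may take $\psi=|\xi|^2/2$.

\textit{Case 2.} Suppose that $a=0$ and $b$ is not constant. We may take
$b=\xi_1$, which is positive on $B$. After subtracting an affine
function, $\psi=q_0(\xi')/\xi_1$ for a polynomial $q_0$ of degree at
most two. The Hessian of $q_0$ is positive definite, so we may take
$q_0=(c+|\xi'|^2)/2$. This contradicts Lemma~\ref{hyperbolic}(ii).

\textit{Case 3.} Suppose that $a\neq0$. Then
$(a\psi+b)^2=2aq+b^2$. After adding $b/a$ to $\psi$, we have
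$\psi=\pm\sqrt R$, where $R$ is a polynomial of degree at most two that
is positive on $B$. Differentiation gives
\[
4R^{3/2}\psi''=\pm\bigl(2RR''-\nabla R\,\nabla R^T\bigr).
\]
With the plus sign, $R''$ is positive definite, so we may take
$R=c+|\xi|^2$. The radial second derivative of $\psi$ is $cR^{-3/2}$, so
$c>0$. This contradicts Lemma~\ref{hyperbolic}(i).

With the minus sign, $R''$ is negative definite on $(\nabla R)^\perp$,
so it has at least $n-1$ negative eigenvalues. Also, $R$ depends on
every direction, since $\psi''$ is nonsingular. According to whether the
remaining eigenvalue is negative, zero or positive, we may take
\[
R=c^2-|\xi|^2,\qquad R=-2\xi_1-|\xi'|^2,\qquad\text{or}\qquad
R=L(\xi)-c,
\]
where $L(\xi)=\xi_1^2-|\xi'|^2$. The first two are the cumulant
functions of Examples~\ref{exP} and \ref{exT}. In the third, take
$\xi\neq0$ in $B$. The form $L$ is negative definite on
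$(\nabla R)^\perp$, which is the $L$-orthogonal complement of $\xi$.
Hence $L(\xi)>0$. The second derivative of $t\mapsto\psi(t\xi)$ at $t=1$
is $cL(\xi)R^{-3/2}$, so $c>0$. After changing the sign of $\xi_1$ if
necessary, this contradicts Lemma~\ref{hyperbolic}(iii).

\textbf{Determining the channel:} We have shown that $\psi$ agrees on an
open set with the cumulant function of one of the examples. Hence $\mu$
is the measure of that example, and it is equivalent to Lebesgue measure
on the alphabet $\cY$ of the example. Since $\mu$ is carried by $\cX$,
the open convex set $\cX$ contains almost all of $\cY$, and therefore
contains $\cY$. Conversely, each $y\in\cX$ is the mean of a probability
measure on the open convex set $\cY$, so $y\in\cY$. Finally, by strict
convexity, the equation $\nabla\psi(\theta(y))=y$ determines
$\theta(y)$. This proves (c).

\textbf{Determining the metric:} In the three examples, $(\cX,\delta)$
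is isometric to a Euclidean space, an open half-space or an open
hemisphere. Let $d$ be any matched metric. For $r>0$, let $U_r$ be the
set of points $x$ that have a point $y\in\cX$ at $\delta$-distance $r$.
For $x\in U_r$ put $g_r(x)=d(x,y)$. By \eqref{matched}, this does not
depend on the choice of $y$. By symmetry, $g_r(x)=g_r(y)$ whenever
$\delta(x,y)=r$.

Fix such $x$ and $y$, and choose $z\neq x$ close to $x$ with
$\delta(z,y)=r$. The spheres of radius $r$ about $x$ and $z$ meet
transversally at $y$. So, for every $\tilde x$ near $x$, some
$\tilde y\in\cX$ is at distance $r$ from both $\tilde x$ and $z$. Then
$g_r(\tilde x)=g_r(\tilde y)=g_r(z)$, and so $g_r$ is locally constant.
In the two flat cases $U_r=\cX$. On the hemisphere, $U_r$ consists of
the points at distance greater than $r-\pi/2$ from the pole. These sets
are connected because $n\geq2$. Thus $g_r$ is a constant, and it is
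strictly increasing in $r$ by \eqref{matched}.
\end{proof}

Every extension of the $Z$-channel is matched \cite{FW}. For continuous
exponential channels, this property singles out the Gaussian channel.

\begin{corollary}\label{product}
The product of two exponential channels, each of dimension at least one,
has a matched metric if and only if both are affinely equivalent to
Gaussian channels.
\end{corollary}

\begin{proof}
The product is an exponential channel whose cumulant function is a sum
of functions of two separate blocks of variables. If it is matched,
\eqref{pde} holds. Taking $i=j$ in one block and $k$ in the other gives
$\psi_{ii}\lambda_k=0$. So every $\lambda_k$ vanishes and $\psi$ is
quadratic. Each factor is then identified as in the proof above. The
converse is clear.
\end{proof}

\section{Additive noise}\label{add}

Now let $\cX=\R^n$ and $p(x|y)=f(x-y)$, where $f$ is a positive
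continuous density. We call the noise \emph{unimodal} if $f$ decreases
strictly to zero along every ray from the origin. Put
$k(s)=\log f(0)-\log f(s)$, so that $\rho(x,y)=k(x-y)$.

A level $t>0$ is \emph{asymmetric} if $k(s)=t\neq k(-s)$ for some $s$.
Replacing $s$ by nearby multiples of $s$ shows that the asymmetric
levels form an open set. We call its components the \emph{asymmetric
intervals}.

If $k(s)<k(-s)$, then every $t\in[k(s),k(-s)]$ is asymmetric. To see
this, choose $r\geq1$ with $k(rs)=t$. If $r>1$, then
$k(-rs)>k(-s)\geq t$, and if $r=1$, then $k(-s)>k(s)=t$. It follows
that, for each asymmetric interval $I$, the open shell
\[
\Sigma_I=\{s:k(s)\in I\}
\]
is invariant under $s\mapsto-s$.

\begin{theorem}\label{additive}
A channel with unimodal additive noise on $\R^n$, $n\geq2$, has a
matched metric if and only if, for every asymmetric interval $I$, there
are a strictly increasing function $\varphi:I\to\R$ and a linear form
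$\lambda$ such that
\begin{equation}\label{tilt}
\varphi(k(s))-\varphi(k(-s))=\lambda(s)\qquad\text{for all }s\in\Sigma_I.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the condition holds. For each $I$, with its $\varphi$ and
$\lambda$, choose an increasing bijection $g_I:\R\to I$ and put
\[
e(x,y)=g_I\bigl(\varphi(k(x-y))-\lambda(x)\bigr)
\qquad\text{if }x-y\in\Sigma_I.
\]
For all other pairs put $e(x,y)=k(x-y)$. Equation \eqref{tilt} makes $e$
symmetric. For fixed $x$, we obtain $e(x,y)$ from $k(x-y)$ by a map that
is strictly increasing on each $I$, sends $I$ into itself, and fixes the
remaining levels. So $e$ is a semimetric satisfying \eqref{matched}.

Conversely, let $d$ be a matched metric. Then
$d(x,y)=\Phi_{k(x-y)}(x)$ for functions $\Phi_t:\R^n\to\R$ such that
$\Phi_t(x)$ is strictly increasing in $t$. The symmetry of $d$ says that
\begin{equation}\label{Phi}
\Phi_{k(s)}(x+s)=\Phi_{k(-s)}(x)\qquad\text{for all }x,s.
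\end{equation}
Fix an asymmetric interval $I$.

\textbf{Comparing levels:} For $t\in I$, let
$J_t=\{k(-s):k(s)=t\}\subseteq I$. The set $\{k=t\}$ is homeomorphic to
a sphere, which is connected since $n\geq2$. Hence $J_t$ is an interval.
Choose $s$ with $k(s)=t\neq k(-s)$, and choose $r>0$ with $k(-rs)=t$.
Both $k(-s)$ and $k(rs)$ belong to $J_t$, and they lie on opposite sides
of $t$. So $J_t$ is a neighborhood of $t$.

By \eqref{Phi}, $\Phi_{t'}$ is a translate of $\Phi_t$ for each
$t'\in J_t$. Since $I$ is connected, there are a function $\Phi$ and
vectors $c_t$ such that $\Phi_t(x)=\Phi(x-c_t)$ for all $t\in I$.

\textbf{Determining $\lambda$:} Define
\begin{align*}
P&=\{s:\Phi(x+s)<\Phi(x)\text{ for all }x\},\\
\Gamma&=\{s:\Phi(x+s)=\Phi(x)\text{ for all }x\}.
\end{align*}
These sets do not change if $\Phi$ is replaced by any $\Phi_t$ with
$t\in I$. The set $\Gamma$ is a group, $P$ is closed under addition,
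$P+\Gamma=P$, and $0\notin P$. Let $s\in\Sigma_I$. By \eqref{Phi}, we
have $s\in P$ if $k(s)>k(-s)$, and $s\in\Gamma$ if $k(s)=k(-s)$. The
first condition defines a nonempty open set, which therefore lies in the
interior $P^\circ$ of $P$.

The convex hull of $P^\circ$ does not contain $0$. Otherwise we would
have $\sum\alpha_is_i=0$ with $\alpha_i>0$ and $s_i\in P^\circ$. By
moving $s_1$ slightly we could make all the $\alpha_i$ rational, and
clearing denominators would give $0\in P$. Hence some linear form
$\lambda$ is positive on $P^\circ$. Since $P^\circ+\Gamma=P^\circ$ and
$\Gamma$ is a group, $\lambda$ vanishes on $\Gamma$. It follows that
\begin{equation}\label{sign}
\operatorname{sgn}\lambda(s)=\operatorname{sgn}\bigl(k(s)-k(-s)\bigr)
\qquad\text{for }s\in\Sigma_I.
\end{equation}

\textbf{Determining $\varphi$:} Put $\varphi(t)=\lambda(c_t)$. For
$s\in\Sigma_I$, equation \eqref{Phi} says that
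$s-c_{k(s)}+c_{k(-s)}\in\Gamma$. Applying $\lambda$ gives \eqref{tilt}.
By \eqref{tilt} and \eqref{sign}, the difference
$\varphi(t)-\varphi(t')$ has the sign of $t-t'$ for every $t'$ in the
neighborhood $J_t$ of $t$. Thus $\varphi$ is strictly increasing at
every point of $I$, and hence is strictly increasing on $I$.
\end{proof}

\begin{example}
For $0<|\beta|<1$, the skew Laplace noise $k(s)=|s|+\ip\beta s$ is
matched, with $I=(0,\infty)$, $\varphi(t)=t$ and
$\lambda(s)=2\ip\beta s$. A matched semimetric is
$\exp(|x-y|-\ip\beta{x+y})$ for $x\neq y$. The smooth noise
$k(s)=|s|^2\exp(|s|^2+\ip\beta s)$ with $0<|\beta|<4$ is also matched,
with $\varphi=\log$.
\end{example}

\begin{example}
Let $u_1,u_2,u_3\in\R^2$ be unit vectors with sum zero, and let
$k(s)=\max_j\ip{u_j}s$. Every level is asymmetric, and $k(s)=k(-s)$
exactly on the three lines $u_j^\perp$. Condition \eqref{tilt} would
make this set the kernel of a linear form, so there is no matched
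metric.
\end{example}

\section{Channels on an interval}\label{line}

Let $\cX\subseteq\R$ be an open interval. We call a channel on $\cX$
\emph{unimodal} if, for each $x$, the function $\rho(x,\cdot)$ is
strictly decreasing to the left of $x$, is strictly increasing to the
right of $x$, and tends to infinity at both ends of $\cX$. Such a
channel has no decision triangles, because both outer points of a triple
prefer the middle one. A different obstruction takes their place.

\begin{definition}
An \emph{equipartition} of a segment $[a,b]\subset\cX$ into $N$ parts is
a sequence $a=x_0<x_1<\dots<x_N=b$ such that
$\rho(x_i,x_{i-1})=\rho(x_i,x_{i+1})$ for $0<i<N$.
\end{definition}

That is, each interior point lies on the decision boundary between its
two neighbors.

\begin{theorem}\label{interval}
A unimodal channel on an open interval has a matched metric if and only
if, for every $N\geq2$, every segment has at most one equipartition into
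$N$ parts.
\end{theorem}

The comparison of sequences in the proof is in the style of
Aubry--Mather theory \cite{Bangert}. The series at the end is a standard
device for representing a partial order by a real function (compare
\cite{Peleg}).

\begin{proof}
Suppose that $d$ is matched. By unimodality and symmetry, $d(u,v)$
strictly increases when the segment $[u,v]$ is enlarged at either end.
All steps of an equipartition have the same $d$-length. Let $(x_i)$ and
$(x_i')$ be equipartitions of one segment into $N$ parts, with step
lengths $\ell\leq\ell'$. If $\ell<\ell'$, induction gives $x_i<x_i'$ for
all $i\geq1$, which fails at $i=N$. So $\ell=\ell'$, and induction gives
$x_i=x_i'$ for all $i$.

Conversely, suppose that equipartitions are unique. By unimodality, each
pair $u<v$ extends uniquely to an increasing sequence
$A(u,v)=(A_i)_{i\in\mathbb Z}$ with $A_0=u$, $A_1=v$ and
$\rho(A_i,A_{i-1})=\rho(A_i,A_{i+1})$ for all $i$. Call such a sequence
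a \emph{ruler}. Each $A_i$ depends continuously on $(u,v)$, and shifting
the indices of a ruler gives another ruler.

\textbf{Comparing two rulers:} Fix $u$ and $N\geq1$. The map
$v\mapsto A_N(u,v)$ is continuous, and it is injective by hypothesis.
Its value is at least $v$. It tends to $u$ as $v\downarrow u$, by
induction on $N$ and the continuity of $\rho$. So it is an increasing
bijection of $\{v\in\cX:v>u\}$ onto itself. Consequently, every segment
has exactly one equipartition into $N$ parts, and its interior points
are strictly increasing functions of the right endpoint. The reflected
argument gives the same for the left endpoint. Hence, for distinct
rulers $A$ and $B$ and indices $i<l<j$,
\begin{equation}\label{compare}
A_i\leq B_i\ \text{ and }\ A_j\leq B_j\quad\Longrightarrow\quad A_l<B_l.
\end{equation}

\textbf{Ordering the rulers:} Say that $B$ \emph{overtakes} $A$ if
$B_i<A_i$ for all sufficiently negative $i$ and $B_i>A_i$ for all
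sufficiently large $i$. This relation is transitive, and it is preserved
when both rulers are shifted by the same amount. Write $A\prec B$ if $B$
overtakes some shift of $A$. Then $\prec$ is transitive and is
unaffected by shifting either ruler. It is irreflexive, because
$A_{i+m}-A_i$ has the same sign for all $i$. Moreover,
\begin{equation}\label{local}
B_{-1}<A_{-1}\ \text{ and }\ A_1<B_1\quad\Longrightarrow\quad A\prec B.
\end{equation}
Indeed, if $B_j\leq A_j$ for some $j>1$, then \eqref{compare} with the
roles of $A$ and $B$ exchanged gives $B_1<A_1$. Similarly,
$A_i\leq B_i$ for some $i<-1$ gives $A_{-1}<B_{-1}$. Both contradict the
hypothesis of \eqref{local}.

\textbf{Constructing the metric:} List the rulers $A(u,v)$ with $u$ and
$v$ rational as $K^1,K^2,\dots$. Put $e(u,u)=0$, and for $u<v$ put
\[
e(u,v)=e(v,u)=\sum_{m\,:\,K^m\prec A(u,v)}2^{-m}.
\]
Let $u<v<v'$, and write $A=A(u,v)$ and $B=A(u,v')$. For any
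$v''\in(v,v')$, the ruler $C=A(u,v'')$ satisfies
\[
B_{-1}<C_{-1}<A_{-1}\qquad\text{and}\qquad A_1<C_1<B_1.
\]
By continuity, some $K^m$ satisfies the same inequalities as $C$. Then
\eqref{local} gives $A\prec K^m\prec B$, and so $e(u,v)<e(u,v')$. Thus
$e(x,\cdot)$ is strictly increasing, and therefore positive, to the
right of $x$.

If $y<x$, let $z>x$ satisfy $\rho(x,z)=\rho(x,y)$. Then $A(x,z)$ is a
shift of $A(y,x)$, so $e(x,y)=e(x,z)$. Hence $e(x,\cdot)$ is a strictly
increasing function of $\rho(x,\cdot)$, and $e$ is a semimetric
satisfying \eqref{matched}.
\end{proof}

\begin{corollary}\label{allnoise}
Every channel with unimodal additive noise on $\R$ has a matched metric.
\end{corollary}

\begin{proof}
The gaps $a_i=x_i-x_{i-1}$ of an equipartition satisfy
$k(a_i)=k(-a_{i+1})$. Each gap is thus a strictly increasing function of
the one before it. So the total length of $N$ gaps determines all of
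them.
\end{proof}

We finish with two examples showing that both implications
(a)$\Rightarrow$(c) and (b)$\Rightarrow$(a) of Theorem~\ref{main} fail
for $n=1$.

\begin{example}[\textbf{Rayleigh fading}]
Let $p(x|y)=y^{-1}e^{-x/y}$ on $(0,\infty)$, the usual model for
received power under Rayleigh fading. This exponential channel is not on
the list of Theorem~\ref{main}. In logarithmic coordinates it has
unimodal additive noise with $k(s)=e^s-1-s$, so it is matched by
Corollary~\ref{allnoise}. By Corollary~\ref{product}, two independent
uses of it have no matched metric.
\end{example}

\begin{example}[\textbf{No triangles and no matched metric}]
Let $\mu$ be the equal mixture of the normal laws with means $\pm M$ and
variance $M$, so that $\psi(\xi)=M\xi^2/2+\log\cosh M\xi$. With
$\theta=(\psi')^{-1}$, this defines a unimodal exponential channel on
$\R$. By \eqref{bregman}, an equipartition satisfies, in the coordinate
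$\xi$,
\[
\psi(\xi_{i+1})-\psi(\xi_{i-1})=\psi'(\xi_i)(\xi_{i+1}-\xi_{i-1}).
\]
This is the reflection law of the symplectic billiard \cite{AT} in the
graph of $\psi$. It also says that the trapezoidal sum for $\int\psi$ is
stationary in the node $\xi_i$.

Minimize this sum over nodes $-1\leq\alpha\leq\beta\leq1$ on $[-1,1]$.
By strict convexity, a minimizer has four distinct nodes, so it is an
equipartition. If the channel were matched, uniqueness and the evenness
of $\psi$ would force $\alpha=-\beta$. As $M\to\infty$, the function
$\psi/M$ tends uniformly to $\xi^2/2+|\xi|$. For this limit, the error
of the trapezoidal rule with $(\alpha,\beta)=(-s,s)$ is
\[
\frac{2(1-s)^3+8s^3}{12}+s^2
\ \geq\ \frac16-\frac s2+\frac{3s^2}{2}\ \geq\ \frac18,
\]
whereas with $(\alpha,\beta)=(0,\frac12)$ it is
$\frac5{48}<\frac18$. So for large $M$ the minimizer is not symmetric,
and the channel has no matched metric.
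\end{example}

The three metrics of Theorem~\ref{main} induce the usual topology. Those
built in Theorems~\ref{additive} and \ref{interval} are obtained from
semimetrics as in Section~\ref{defs}, and they induce the discrete
topology. We have not determined when those channels have a matched
metric inducing the usual one.

\end{document}
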